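\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\IC}{IC}
\newcommand{\ext}{{\mathrm{ext}}}
\newcommand{\DEQ}{D^{\mathrm{EQ}}}
\newcommand{\HD}{\mathrm{HD}_1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A gap in the trade-off between information complexity and error for total functions}
\author{Claude}
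\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How slowly can the cost of a communication problem grow as the error $\epsilon$ tends to $0$, if the input size is unrestricted? Let $f$ be a total Boolean-valued function and let $\lambda=\log_2(1/\epsilon)$. We show that if the prior-free internal information complexity of $f$ with error $\epsilon$ is at most $\lambda-\log_2\lambda-14$, or the external one is at most $2\lambda-\log_2\lambda-17$, then $f$ can be computed deterministically with $\epsilon^{-O(1)}$ Equality queries.

This gives a gap for every family of total Boolean-valued functions. If the family reduces to a constant number of Equality queries, then its internal information complexity is bounded, $(1+o(1))\lambda$ bits of public-coin communication suffice, and $k$ instances can be solved together with $O(k)$ bits. Otherwise these three costs are at least $(1-o(1))\lambda$, $(2-o(1))\lambda$ and $(1-o(1))k\log_2k$. The $1$-Hamming distance problem attains all three leading constants.
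\end{abstract}

\section{Introduction}

Information complexity measures how much two players must reveal about their inputs in order to compute a function. The internal version counts what they learn from each other, and the external version counts what an observer learns \cite{BJKS,BBCR,Bra}. Dagan, Filmus, Hatami and Li \cite{DFHL} and Li \cite{Li} studied how much information is saved when an error $\epsilon$ is allowed. For $f\colon\cX\times\cY\to\{0,1\}$ they showed that the saving is at most $4|\cX\times\cY|\,h(\sqrt\epsilon)$ for small $\epsilon$, where $h$ is the binary entropy.

This bound is informative when $f$ is fixed. In communication complexity one usually fixes the error and lets the input grow, and then the behaviour is different. The Equality function has bounded internal information complexity even with no error \cite{Bra}, and $k$ instances of it can be solved with $O(k)$ bits \cite{FKNN}. The problem $\HD$, which asks whether two strings differ in at most one position, also has a protocol of constant length. However, it needs $\Omega(\log(1/\epsilon))$ information on long inputs \cite{BBG}, and $k$ instances need $\Omega(k\log k)$ bits \cite{HR}. Harms and Riazanov \cite{HR} asked for which problems one can improve on the naive reduction of the error by repetition.

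We show that, among total problems of constant cost, the information and the cost of many instances can be improved by more than a constant factor only for the problems that reduce to Equality. Every other problem costs at least as much as $\HD$, up to lower order terms.

Throughout the paper functions are total, logarithms are in base $2$, and
\[
\lambda=\log(1/\epsilon).
\]
Let $\IC(f,\epsilon)$ and $\IC^\ext(f,\epsilon)$ be the prior-free internal and external information complexities with point-wise error $\epsilon$. Let $D(f)$ and $R_\epsilon(f)$ be the deterministic and public-coin communication complexities, and let $\DEQ(f)$ be the number of Equality queries needed to compute $f$ deterministically (see Section \ref{sec:def}). Our main results, Theorems \ref{thm:int} and \ref{thm:ext}, give an absolute constant $C$ such that for all $f$ and $0<\epsilon\le1/2$,
\begin{align}
\IC(f,\epsilon)\le\lambda-\log\lambda-14&\quad\Longrightarrow\quad\DEQ(f)\le\epsilon^{-C},\label{eq:intro-int}\\
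\IC^\ext(f,\epsilon)\le2\lambda-\log\lambda-17&\quad\Longrightarrow\quad\DEQ(f)\le\epsilon^{-C}.\label{eq:intro-ext}
\end{align}
The size of the input does not appear. Since $\IC^\ext(f,\epsilon)\le R_\epsilon(f)$, the second implication is also a statement about ordinary protocols: a protocol with error $\epsilon$ and length a little below $2\lambda$ can be derandomized using Equality queries. For the problem $f^k$ of answering $k$ instances, all correctly, Theorem \ref{thm:sum} gives
\begin{equation}\label{eq:intro-sum}
R_{1/3}(f^k)\le k(\log k-3\log\log k-C)\quad\Longrightarrow\quad\DEQ(f)\le k^{C}.
\end{equation}

For a family $\cF$ of functions, define each measure as its supremum over $\cF$, which may be infinite. Table \ref{table} shows the resulting classification. Its last row is the main contribution of this paper.

\begin{table}[ht!]
\centering
\caption{The three types of families of total functions, as $\epsilon\to0$ and $k\to\infty$.}\label{table}
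\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
&$\IC(\cF,\epsilon)$&$\IC^\ext(\cF,\epsilon)$ and $R_\epsilon(\cF)$&$k$ instances\\
\hline
$D(\cF)<\infty$&$O(1)$&$O(1)$&$O(k)$\\
\hline
$D(\cF)=\infty$, $\DEQ(\cF)<\infty$&$O(1)$&$(1+o(1))\lambda$&$O(k)$\\
\hline
$\DEQ(\cF)=\infty$&$\ge(1-o(1))\lambda$&$\ge(2-o(1))\lambda$&$\ge(1-o(1))k\log k$\\
\hline
\end{tabular}
\end{table}

All three bounds in the last row are attained by $\HD$. The conclusion $\epsilon^{-C}$ in \eqref{eq:intro-int} and \eqref{eq:intro-ext} is optimal apart from the value of $C$. For zero error we obtain
\begin{equation}\label{eq:intro-zero}
\tfrac16\IC(f,0)\le\DEQ(f)\le2^{O(\IC(f,0)+1)},
\end{equation}
and the exponential is necessary.

The starting point is the characterization of trivial distributions in \cite{DFHL} and \cite[Theorem 3]{Li}. It says that the zero-error external information vanishes exactly when the prior is supported on one monochromatic rectangle. The internal information vanishes exactly when the prior is supported on monochromatic rectangles with disjoint rows and disjoint columns. Such a union of rectangles is what one Equality query tests. Our results show that the same structures still govern the function when the information is positive and an error is allowed.

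The $\Omega(\lambda)$ and $\Omega(k\log k)$ bounds in \cite{BBG,Sag,HR} concern Hamming distance problems and hold up to constant factors. Sherstov \cite{She}, improving on \cite{SY}, showed that the information complexity of $k$ instances is $\Theta(k\IC(f,1/(3k)))$, which leaves the dependence on the error to be determined. Problems of constant cost need not reduce to Equality \cite{HHH,HWZ}, or even to Hamming distance problems (see \cite{GHR}). Beke, Goh, Hatami, Jaffe and Naylor \cite{BGHJN}, following \cite{GH}, proved that Boolean matrices of bounded $\gamma_2$ norm are bounded signed sums of Equality matrices. That theorem assumes an exact factorization of the matrix, which a protocol of small information cost does not directly provide. As far as we know, it was not known even whether bounded $\IC(f,0)$ implies bounded $\DEQ(f)$.

The proof has three steps. We turn a protocol into nonnegative vectors whose inner products are large on the ones of $f$ and very small on the zeros. We then use these vectors to let the players either confirm a guess for $f(x,y)$, or agree on a column where the guess for Alice's row is wrong. Finally the perceptron algorithm bounds the number of wrong guesses.

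Section \ref{sec:def} contains the definitions. Sections \ref{sec:vectors} and \ref{sec:search} carry out the three steps. Section \ref{sec:trading} proves \eqref{eq:intro-int}, \eqref{eq:intro-ext} and \eqref{eq:intro-zero}, and Section \ref{sec:sum} proves \eqref{eq:intro-sum}. The tight examples are in Section \ref{sec:eg}, and open problems are in Section \ref{sec:prob}.

\section{Information complexity and some standard facts}\label{sec:def}

\subsection{Protocols and complexity measures}

Let $f\colon\cX\times\cY\to\{0,1\}$ with $\cX,\cY$ finite. Alice holds a row $x\in\cX$ and Bob holds a column $y\in\cY$. Protocols are finite and may use private and public coins. The transcript $\Pi$ includes the public coins and determines the output. By the rectangle property (see \cite[Lemma 1]{Li}), the probability of a transcript $t$ on input $(x,y)$ has the form
\[
p_{xy}(t)=\alpha_x(t)\beta_y(t),\qquad\alpha_x,\beta_y\ge0.
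\]
For $(X,Y)\sim\mu$, the internal and external information costs of a protocol $\pi$ are
\[
\IC_\mu(\pi)=I(\Pi;X|Y)+I(\Pi;Y|X),\qquad\IC^\ext_\mu(\pi)=I(\Pi;XY).
\]
Let $\IC_\mu(f,\epsilon)$ be the infimum of $\IC_\mu(\pi)$ over protocols that err with probability at most $\epsilon$ on every input, and let $\IC(f,\epsilon)=\sup_\mu\IC_\mu(f,\epsilon)$. The external versions are defined in the same way. Let $R_\epsilon(f)$ be the least worst-case length of such a protocol. We have \cite{BBCR}
\[
\IC(f,\epsilon)\le\IC^\ext(f,\epsilon)\le R_\epsilon(f)\le D(f).
\]
Since $I(\Pi;X|Y)=H(\Pi|Y)-H(\Pi|XY)$ is a concave function of $\mu$ minus a linear one, both $\IC_\mu(\pi)$ and $\IC_\mu(f,\epsilon)$ are concave in $\mu$.

\begin{definition}
An \emph{Equality protocol} is a binary decision tree in which each internal node asks whether $a(x)=b(y)$. Here $a$ and $b$ are arbitrary functions that depend on the node. We write $\DEQ(f)$ for the least depth of an Equality protocol computing $f$.
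\end{definition}

A query can be used to send one bit. A \emph{part} of $f$ is the restriction of $f$ or of $1-f$ to $\cX\times\cY'$, for a nonempty $\cY'\subseteq\cY$. Negation and restriction do not increase any of the measures above.

\subsection{Separation and nets}

\begin{lemma}\label{lem:sep}
Let $U$ be a nonempty finite set, $\cC\subseteq\mathbb R^U$ a convex set, and $\theta\in\mathbb R$. If no $M\in\cC$ has all coordinates at least $\theta$, then there is a distribution $\mu$ on $U$ with $\Ex_\mu M\le\theta$ for all $M\in\cC$.
\end{lemma}

\begin{proof}
Separate $\cC$ from $[\theta,\infty)^U$ by a hyperplane. Its normal is nonnegative and can be scaled to a distribution.
\end{proof}

The VC dimension of $f$ is that of the sets $\{y:f(x,y)=1\}$, $x\in\cX$. A part of $f$ has no larger VC dimension than $f$.

\begin{lemma}[Haussler and Welzl \cite{HW}]\label{lem:net}
Let $f$ have VC dimension at most $d$, where $d\ge1$. For every distribution $\nu$ on $\cY$ and $0<\tau\le1/2$ there is a set $S\subseteq\cY$ of size $O((d/\tau)\log(d/\tau))$ such that every row $x$ with $\Ex_{y\sim\nu}f(x,y)\ge\tau$ has a one in a column of $S$.
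\end{lemma}

\section{From information cost to nonnegative vectors}\label{sec:vectors}

A vector means an element of $L^2$ of some measure space. Inequalities between vectors, and the positive part $v^+=\max(v,0)$, are taken pointwise.

\begin{definition}
For $\gamma\ge1$, let $\cM(\gamma)$ be the set of matrices $M(x,y)=\ip{u_x}{v_y}$ with $u_x,v_y\ge0$, $\|u_x\|\le\gamma$ and $\|v_y\|\le1$. A \emph{$(\gamma,\eta)$-representation} of $f$ is a matrix $M\in\cM(\gamma)$ with $M\ge1$ on $f^{-1}(1)$ and $M\le\eta$ on $f^{-1}(0)$.
\end{definition}

Taking weighted direct sums of vectors shows that $\cM(\gamma)$ is convex.

Fix a protocol $\pi$, a distribution $\mu$ and $\gamma\ge1$. Put $\bar\alpha_y=\sum_x\mu(x|y)\alpha_x$ and $\bar\beta_x=\sum_y\mu(y|x)\beta_y$, choosing undefined conditional distributions arbitrarily. Then $\alpha_x\bar\beta_x$ and $\bar\alpha_y\beta_y$ are distributions on transcripts. When $p_{xy}(t)>0$, define
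\begin{equation}\label{eq:iota}
\iota=\ln\frac{\alpha_x(t)\beta_y(t)}{\bar\alpha_y(t)\bar\beta_x(t)}\in(-\infty,\infty],\qquad Z=(2\ln\gamma-\iota)^+.
\end{equation}
For inputs drawn from $\mu$ we have $\Ex\iota=\IC_\mu(\pi)\ln2$. Let
\[
\psi(p)=2p\ln(1+\gamma/p),\qquad\psi(0)=0.
\]
This function is increasing and concave. The next lemma is a variant of the two-sided rejection sampling of \cite{Bra,KLLRX}. We integrate over all ways of dividing the information between the players, so that no constant factor of information is lost.

\begin{lemma}\label{lem:vectors}
For every set $T$ of transcripts, the matrix $M_T(x,y)=\sum_{t\in T}p_{xy}(t)Z(x,y,t)$ belongs to $\cM(\gamma)$ and satisfies $M_T(x,y)\le\psi(p_{xy}(T))$.
\end{lemma}

\begin{proof}
Give $T\times(0,\infty)$ the product of the counting measure and $ds/s$. Suppressing the argument $t$, put
\[
u_x(t,s)=\alpha_x\sqrt{\gamma s}\;\one[\alpha_xs\le\gamma\bar\beta_x],\qquad
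v_y(t,s)=\frac{\beta_y}{\sqrt{\gamma s}}\;\one[\beta_y\le\gamma\bar\alpha_ys].
\]
For each $t$, direct integration gives
\[
\int u_x^2\,\frac{ds}s=\gamma^2\alpha_x\bar\beta_x,\qquad
\int v_y^2\,\frac{ds}s=\bar\alpha_y\beta_y,\qquad
\int u_xv_y\,\frac{ds}s=\alpha_x\beta_y\Big(\ln\frac{\gamma^2\bar\alpha_y\bar\beta_x}{\alpha_x\beta_y}\Big)^+,
\]
where the last expression is $0$ if $\alpha_x\beta_y=0$. Summing over $t$ proves the first claim.

Next, $Z\le2\ln(1+\gamma e^{-\iota/2})$, and by Cauchy--Schwarz
\[
\sum_tp_{xy}(t)e^{-\iota/2}=\sum_t\sqrt{\alpha_x\bar\beta_x\cdot\bar\alpha_y\beta_y}\le1.
\]
Jensen's inequality for $p_{xy}$ conditioned on $T$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:rep}
Let $\lambda\ge6$ and $0\le I\le2\lambda$. Suppose that $\IC_\mu(f,\epsilon)\le I$ for every $\mu$ supported on $f^{-1}(1)$. Then $f$ has a $(\gamma,4\epsilon\lambda)$-representation with $\gamma^2=2^{I+3}$.
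\end{lemma}

\begin{proof}
We may assume that $f^{-1}(1)$ is nonempty. Since $\gamma\le\sqrt8/\epsilon$,
\[
\psi(\epsilon)\le2\epsilon\ln(4/\epsilon^2)\le4\epsilon\lambda\le1/2.
\]
Let $\cC$ be the convex set of matrices in $\cM(\gamma)$ that are at most $4\epsilon\lambda$ on $f^{-1}(0)$. Given $\mu$ on $f^{-1}(1)$, take a protocol with error $\epsilon$ and $\IC_\mu(\pi)\le I+1/2$, and let $T$ be its set of transcripts with output $1$. Lemma \ref{lem:vectors} gives $M_T\in\cC$. Applied to the complement of $T$, it also gives
\[
\Ex_\mu M_T\ge\Ex Z-\psi(\epsilon)\ge2\ln\gamma-(I+1/2)\ln2-1/2=\tfrac52\ln2-\tfrac12>1.
\]
By Lemma \ref{lem:sep}, some member of $\cC$ is at least $1$ on all of $f^{-1}(1)$.
\end{proof}

\section{From nonnegative vectors to Equality queries}\label{sec:search}

\subsection{Search protocols}

\begin{definition}
A \emph{search protocol} for $g\colon\cX\times\cY\to\{0,1\}$ is an Equality protocol that ends, on each input $(x,y)$, in one of two ways. Either it correctly declares that $g(x,y)=0$, or each player determines, from their own input and the answers, the same column $y'$ with $g(x,y')=1$.
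\end{definition}

\begin{lemma}\label{lem:learn}
Suppose that $f$ has a $(\gamma,1/2)$-representation, and let $d=\lfloor64\gamma^2\rfloor$. Then $f$ has VC dimension at most $d$. If every part of $f$ has a search protocol of depth at most $q$, then $\DEQ(f)\le(d+1)(q+1)+1$.
\end{lemma}

\begin{proof}
The inner product of $(u_x,-3/4)$ and $(v_y,1)$ is at least $1/4$ if $f(x,y)=1$, and at most $-1/4$ otherwise. These vectors have squared norms at most $2\gamma^2$ and $2$. The perceptron algorithm is a deterministic rule that keeps a hypothesis $\varphi\colon\cY\to\{0,1\}$ and updates it when given a column where $\varphi$ differs from the unknown row $f(x,\cdot)$. By Novikoff's theorem \cite{Nov}, the number of updates is at most the product of the squared norms divided by the squared margin, and hence at most $d$. A shattered set of $n$ columns would force $n$ updates, so the VC dimension is at most $d$.

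Each player keeps a copy of the perceptron. In each round Bob sends $z=\varphi(y)$. The players then run the search protocol for the part $g=\one[f\ne z]$ on $\cX\times\varphi^{-1}(z)$. If it declares $g(x,y)=0$, they know that $f(x,y)=z$. Otherwise they both know a column $y'$ with $f(x,y')\ne\varphi(y')$, and they make the same update. Thus their copies stay equal, and $d+1$ rounds suffice.

Pad each round to $q+1$ queries and the protocol to $d+1$ rounds, and let Bob announce the answer at the end. Each player's argument in a query depends only on that player's input and the earlier answers. So this is an Equality protocol.
\end{proof}

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:search}
If $g$ has a $(\gamma,2^{-9}\gamma^{-2})$-representation, then it has a search protocol of depth $(2\gamma)^{O(1)}$.
\end{theorem}

We will split Bob's vector into the mean of a nearly homogeneous set of vectors and a remainder. This idea was used for exact factorizations by Goh and Hatami \cite{GH}, and has its roots in the work of Green and Sanders \cite{GS}. In their setting the remainder is again almost integer-valued. Here the remainder keeps its gap only on rows that are almost orthogonal to the mean. The other rows are recorded in short lists, which the players compare at the end.

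\subsection{Systems of items}

Fix vectors $u_x,v_y$ as in Theorem \ref{thm:search}, and put
\[
m=\lceil16\gamma^2\rceil,\qquad\eta=\frac1{16m}\ge2^{-9}\gamma^{-2}.
\]
Let $\cW$ be the set of vectors $w$ with $0\le w\le\Ex_{y\sim\nu}v_y$ for some distribution $\nu$ on $\cY$. It is a convex subset of the unit ball, and $(v-c)^+\in\cW$ whenever $v,c\in\cW$. We call $w\in\cW$ a \emph{witness} for $x$ if $\ip{u_x}w\ge1/2$. For $0\le p\le2m$ put
\[
a_p=\Big(2-\frac p{2m}\Big)\eta,\qquad b_p=\frac34+2p\eta.
\]
The interval $(a_p,b_p)$ shrinks as $p$ decreases, from $(\eta,1)$ at $p=2m$ to $(2\eta,3/4)$ at $p=0$.

\begin{definition}\label{def:system}
Let $s,t\ge0$ be integers with $s+t\le m$, and let $p=2s+t$. An \emph{$(s,t)$-system} consists of
\begin{itemize}
\item a finite set of \emph{items} $(v,L)$, where $v\in\cW$, $\|v\|^2<(s+1)/m$, $L\subseteq\cW$ and $|L|\le t$;
\item for each row $x$, a set $A(x)$ of at most $(m-s)m$ witnesses for $x$.
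\end{itemize}
An item is \emph{dead} for $x$ if $A(x)\cap L\ne\emptyset$. We require that every item that is not dead for $x$ satisfies $\ip{u_x}v\le a_p$ or $\ip{u_x}v\ge b_p$. Such an item is called \emph{low} or \emph{high} for $x$, respectively.
\end{definition}

The items $(v_y,\emptyset)$, with $A(x)=\emptyset$, form an $(m,0)$-system. Put $\kappa=m^{-6}$ and
\[
N=\big\lceil2\exp\big(\kappa^{-5}(2m+1)\big)\big\rceil=2^{m^{O(1)}}.
\]
For a nonempty set $S$ of items, let $c_S$ be the mean of their vectors and $K_S$ the intersection of their lists.

\begin{lemma}\label{lem:core}
In an $(s,t)$-system, every set of at least $N$ items has a subset $S$ with $|S|\ge2$ such that, for every $x$ with $A(x)\cap K_S=\emptyset$,
\[
\ip{u_x}{c_S}\le a_p+\frac\eta{2m}\qquad\text{or}\qquad\ip{u_x}{c_S}\ge b_p-\frac\eta{2m}.
\]
\end{lemma}

\begin{proof}
Choose a nonempty subset $S$ that maximizes
\[
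\Psi(S)=\ln|S|+\kappa^{-5}\big(\|c_S\|^2+2|K_S|\big).
\]
Since $\Psi(S)\ge\ln N$, we have $|S|\ge2$.

An element outside $K_S$ lies in the lists of at most $\kappa|S|$ items of $S$. Indeed, otherwise we could pass to the items whose lists contain it. This increases $|K_S|$ by at least $1$ and decreases $\|c_S\|^2$ by at most $1$. So it increases $\Psi$ by at least $\kappa^{-5}-\ln(1/\kappa)>0$.

Next we show that, for each $x$, at most $\kappa|S|$ items of $S$ are low or at most $\kappa|S|$ are high. Suppose not. Let $S_1$ consist of the items of $S$ with $\ip{u_x}v\ge3/4$, let $S_2=S\setminus S_1$, and let $\rho=|S_1|/|S|\in(\kappa,1-\kappa)$. Low items have $\ip{u_x}v\le1/4$, so $\ip{u_x}{c_{S_2}}\le3/4-\kappa/2$. Hence $\|c_{S_1}-c_{S_2}\|\ge\kappa/(2\gamma)$, and
\[
\rho\|c_{S_1}\|^2+(1-\rho)\|c_{S_2}\|^2-\|c_S\|^2=\rho(1-\rho)\|c_{S_1}-c_{S_2}\|^2\ge\frac{\kappa^3}{8\gamma^2}\ge\kappa^4.
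\]
Passing to a subset does not shrink $K_S$. So passing to one of $S_1,S_2$ increases $\Psi$ by at least $1/\kappa-\ln(1/\kappa)>0$, a contradiction.

Now let $A(x)\cap K_S=\emptyset$. At most $m^2\kappa|S|$ items of $S$ are dead for $x$. Apart from a fraction of at most $(m^2+1)\kappa$, the items of $S$ are therefore all low or all high. Every inner product lies in $[0,\gamma]$. As $m\ge16$ and $\gamma\le\sqrt m/4$, we have $(m^2+1)\kappa\gamma\le1/(32m^2)=\eta/(2m)$, and the lemma follows.
\end{proof}

Lemma \ref{lem:core} will be used as long as some row has many high items. The next lemma deals with the items that remain.

\begin{lemma}\label{lem:sparse}
Suppose that in an $(s,t)$-system every row has fewer than $N$ high items. Then the items can be coloured with $2^{m^{O(1)}}$ colours so that every row has at most $m$ high items of each colour.
\end{lemma}

\begin{proof}
We begin with a standard branching argument. Every set $\cC$ of items has a subset $\cC^*$ of size at most $N_1=N(Nm+1)^{m^2}$ with the following property:
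\begin{quote}
$(*)$ for each $x$, among the items of $\cC$ that are not dead for $x$, the set $\cC^*$ contains all or at least $N$.
\end{quote}
To see this, order $\cC$. For $F\subseteq\cW$ let $\cC_F$ be the first $N$ items whose lists avoid $F$, or all of them if there are fewer. Given $x$, start with $F=\emptyset$. While $\cC_F$ has an item that is dead for $x$, add to $F$ an element of its list that lies in $A(x)$. There are at most $m^2$ steps, and at each step $F$ determines at most $Nm$ possible choices. So at most $(Nm+1)^{m^2}$ final sets $F$ arise over all $x$. The union $\cC^*$ of the corresponding sets $\cC_F$ satisfies $(*)$.

For a vector $r$, let $\cC(r)$ be the set of items $(w,L)$ with $\ip rw>1/m$. A \emph{move} replaces $r$ by $(r-w/m)^+$, where $w$ is the vector of an item in $\cC(r)^*$. A move decreases $\|r\|^2$ by more than $2/m^2-1/m^2$. So at most $m^2$ consecutive moves are possible from a vector in the unit ball.

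Draw an arc from each item $(v,L)$ to every other item in $\cC(r)^*$, for every $r$ reachable from $v$ by zero or more moves. The out-degrees are at most $N_2=N_1(N_1+1)^{m^2}$. Hence the graph has a proper colouring with $2N_2+1=2^{m^{O(1)}}$ colours.

Fix $x$, and let $v_1,\dots,v_n$ be the vectors of its high items of one colour. Starting from $v_i$, make moves with items that are low for $x$, as long as possible. The resulting vector $r_i$ satisfies $0\le r_i\le v_i$. Since $u_x\ge0$,
\[
\ip{u_x}{r_i}\ge\frac34-m^2\cdot\frac{2\eta}m\ge\frac12.
\]
The set $\cC(r_i)^*$ has no low item and fewer than $N$ high items. By $(*)$ it contains every high item of $\cC(r_i)$. As the colouring is proper, the $j$th item is not in $\cC(r_i)$ for $j\ne i$. Therefore $\ip{r_i}{r_j}\le\ip{r_i}{v_j}\le1/m$, and
\[
\frac{n^2}4\le\gamma^2\Big\|\sum_ir_i\Big\|^2\le\gamma^2\Big(n+\frac{n^2}m\Big)\le\gamma^2n+\frac{n^2}{16}.
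\]
This gives $n\le m$.
\end{proof}

\subsection{The induction}

Let $\Lambda=2^{m^{O(1)}}$ be $m^2$ plus the bound on the number of colours in Lemma \ref{lem:sparse}.

\begin{lemma}\label{lem:induction}
The items of an $(s,t)$-system can be partitioned into at most $\Lambda^{sp}$ classes with the following property. For each class, every $A(x)$ can be enlarged to a set $A'(x)$ by adding at most $sm$ witnesses for $x$, and the list of each item $(v,L)$ in the class can be enlarged to a set $L'\subseteq\cW$ by adding at most $s$ elements, so that
\begin{equation}\label{eq:goal}
A'(x)\cap L'=\emptyset\quad\Longrightarrow\quad\ip{u_x}v\le2\eta.
\end{equation}
\end{lemma}

\begin{proof}
If $A'(x)\cap L'=\emptyset$, then the item is not dead for $x$. So to prove \eqref{eq:goal} it is enough to obtain $\ip{u_x}v<3/4$. If $s=0$, then $\ip{u_x}v<\gamma/\sqrt m\le1/4$ always, and one class with no enlargement suffices. Let $s\ge1$ and use induction on $p$.

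\medskip
\noindent\textbf{Step 1: removing near duplicates.} Take a maximal set of items in which any two items with the same list have vectors at distance more than $1/(2\gamma)$. It is enough to treat this set. Indeed, any other item $(v,L)$ is within distance $1/(2\gamma)$ of a chosen item with the same list. Give it the class and the enlarged list of that item. Then $A'(x)\cap L'=\emptyset$ implies $\ip{u_x}v\le2\eta+1/2<3/4$.

\medskip
\noindent\textbf{Step 2: assigning cores.} While some row has at least $N$ high items among those that remain, apply Lemma \ref{lem:core} to these items. We obtain a set $S$. Write $c=c_S$ and $K=K_S$. The mean of $\ip{v-c}c$ over $S$ is zero, so some $(v,L)\in S$ has $\ip{v-c}c\ge0$. Remove this one item, and call $(c,K)$ its \emph{core}. We have
\begin{equation}\label{eq:core}
K\subseteq L,\qquad\|c\|^2\ge1/m,\qquad\|c\|^2+\|v-c\|^2\le\|v\|^2.
\end{equation}
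The middle inequality holds because all items of $S$ are high for one row, so that $\|c\|\ge3/(4\gamma)$.

The \emph{type} of the core is $(s_1,t_1)=(\lfloor m\|c\|^2\rfloor,|K|)$. By \eqref{eq:core}, $1\le s_1\le s$ and $t_1\le t$. Thus there are at most $s(t+1)\le m^2$ types. Suppose that $t_1=t$. Then all items of $S$ have the list $K$, so their vectors are separated as in Step 1. For the vectors $w,w'$ of two independent uniform items of $S$, we get
\[
\|c\|^2=\Ex\|w\|^2-\tfrac12\Ex\|w-w'\|^2<\frac{s+1}m-\frac1{16\gamma^2}\le\frac sm,
\]
and so $s_1<s$. In every case $2s_1+t_1\le p-1$.

\medskip
\noindent\textbf{Step 3: the items that remain.} Partition them by the colouring of Lemma \ref{lem:sparse}. For each colour, add to $A(x)$ the vectors of the items of that colour that are high for $x$, and put $L'=L\cup\{v\}$. If $A'(x)\cap L'=\emptyset$, then the item is neither dead nor high. This proves \eqref{eq:goal} for these items.

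\medskip
\noindent\textbf{Step 4: the removed items.} Fix a type $(s_1,t_1)$. By Lemma \ref{lem:core}, the cores of this type together with the sets $A(x)$ form an $(s_1,t_1)$-system, because $a_p+\eta/(2m)=a_{p-1}$ and $b_p-\eta/(2m)\ge b_{p-1}$. By induction they split into at most $\Lambda^{s_1(p-1)}$ classes. Fix one class, with its enlarged sets $A_1(x)$ and $K'$.

For each removed item $(v,L)$ whose core $(c,K)$ lies in this class, form the new item
\[
\big((v-c)^+,\ L\cup K'\big).
\]
We claim that the new items and the sets $A_1(x)$ form an $(s-s_1,t+s_1)$-system. Its parameter is $2(s-s_1)+t+s_1=p-s_1\le p-1$. By \eqref{eq:core} and the induction hypothesis,
\[
\|(v-c)^+\|^2<\frac{s-s_1+1}m,\qquad|L\cup K'|\le t+s_1,\qquad|A_1(x)|\le(m-s+s_1)m.
\]
If $A_1(x)$ avoids $L\cup K'$, then $(v,L)$ is not dead for $x$, and $\ip{u_x}c\le2\eta$. Since $u_x\ge0$ and $v-c\le(v-c)^+\le v$, it follows that
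\begin{equation}\label{eq:sandwich}
\ip{u_x}v-2\eta\le\ip{u_x}{(v-c)^+}\le\ip{u_x}v.
\end{equation}
The middle term is therefore at most $a_p$ or at least $b_p-2\eta=b_{p-1}$. This proves the claim.

Apply the induction hypothesis again, obtaining at most $\Lambda^{(s-s_1)(p-1)}$ subclasses and their sets $A'(x)$. Give $(v,L)$ the subclass and the enlarged list $L'$ of its new item. Altogether at most $s$ elements have been added to $L$, and at most $sm$ to $A(x)$. If $A'(x)\cap L'=\emptyset$, then \eqref{eq:sandwich} gives $\ip{u_x}v\le4\eta<3/4$, as required.

Steps 3 and 4 use at most $(\Lambda-m^2)+m^2\Lambda^{s(p-1)}\le\Lambda^{sp}$ classes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:search}]
Apply Lemma \ref{lem:induction} to the $(m,0)$-system of the items $(v_y,\emptyset)$. Bob sends the class of his item, using $m^{O(1)}$ bits. Alice now has a set $A'(x)$ of at most $m^2$ witnesses, and Bob has a set $L'$ of at most $m$ vectors. They pad their sets with distinct dummy symbols and compare all pairs, using $m^3$ queries. If no pair is equal, then $\ip{u_x}{v_y}\le2\eta<1$, and so $g(x,y)=0$.

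Otherwise the first equal pair gives both players the same witness $w$ for $x$. For each possible $w$, fix in advance a distribution $\nu$ with $w\le\Ex_{y'\sim\nu}v_{y'}$. Then
\[
\tfrac12\le\ip{u_x}w\le\eta+\gamma\Ex_{y'\sim\nu}g(x,y'),
\]
so $\Ex_{y'\sim\nu}g(x,y')\ge1/(4\gamma)$. By Lemma \ref{lem:learn}, the VC dimension of $g$ is at most $64\gamma^2$. Lemma \ref{lem:net} gives a set of $(2\gamma)^{O(1)}$ columns, depending only on $w$, that contains some $y'$ with $g(x,y')=1$. Alice sends the position of $y'$ in this set.
\end{proof}

\section{Trading information complexity for a small error}\label{sec:trading}

In this section $0<\epsilon\le1/2$, and $C$ is a sufficiently large absolute constant.

\subsection{The internal case}

\begin{theorem}\label{thm:int}
Let $f\colon\cX\times\cY\to\{0,1\}$. If $\IC(f,\epsilon)\le\lambda-\log\lambda-14$, then $\DEQ(f)\le\epsilon^{-C}$.
\end{theorem}

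\begin{proof}
Let $I=\lambda-\log\lambda-14$. The hypothesis forces $I\ge0$, and hence $\lambda\ge14$. By Lemma \ref{lem:rep}, every part of $f$ has a $(\gamma,4\epsilon\lambda)$-representation, where
\begin{equation}\label{eq:gamma}
\gamma^2=2^{I+3}=\frac{2^{-11}}{\epsilon\lambda},\qquad\text{that is,}\qquad4\epsilon\lambda=2^{-9}\gamma^{-2}.
\end{equation}
Now apply Theorem \ref{thm:search} and Lemma \ref{lem:learn}.
\end{proof}

Below this threshold, the error can be removed at a cost that does not depend on the size of the input.

\begin{corollary}\label{cor:zero}
If $I=\IC(f,\epsilon)$ is at most $\lambda-\log\lambda-14$, then
\[
\tfrac16\IC(f,0)\le\DEQ(f)\le2^{C(2I+28)}.
\]
In particular, \eqref{eq:intro-zero} holds for every $f$.
\end{corollary}

\begin{proof}
The first inequality is in Theorem \ref{thm:eq} below. For the second, apply Theorem \ref{thm:int} with error $2^{-\lambda'}$, where $\lambda'=\min(\lambda,2I+28)$. Its hypothesis holds because $\IC(f,\cdot)$ is nonincreasing and $\log z\le z/2$ for $z\ge4$. Finally, $I\le\IC(f,0)$, so the assumption of the corollary holds for all small enough $\epsilon$.
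\end{proof}

\subsection{The external case}

We show that, outside the rows that meet a small set of columns, the observer learns about $\lambda$ more bits than the players do. Inequality \eqref{eq:ext-int} below appears, in a slightly different form, in \cite{HLPS}.

\begin{lemma}\label{lem:dominate}
Let $g\colon\cX\times\cY\to\{0,1\}$ have VC dimension at most $d\ge1$, and let $\IC^\ext(g,\epsilon)\le J$. There is a set $S$ of $(d/\epsilon)^{O(1)}$ columns with the following property. If $\cX'$ is the set of rows that vanish on $S$, then every $\mu$ supported on $g^{-1}(1)\cap(\cX'\times\cY)$ satisfies $\IC_\mu(g,\epsilon)<J-\lambda+3$.
\end{lemma}

\begin{proof}
Let $\mu$ be supported on $g^{-1}(1)$, with marginals $\mu_1,\mu_2$, and let $\pi$ compute $g$ with error $\epsilon$. Let $P$ and $Q$ be the laws of $(X,Y,\Pi)$ when the input is drawn from $\mu$ and from $\mu_1\times\mu_2$, respectively. Mutual informations refer to $P$. By the chain rule for divergence,
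\[
I(X;Y)=D(P\|Q)=D(P_\Pi\|Q_\Pi)+\Ex_{t\sim P_\Pi}D(P_{XY|t}\|Q_{XY|t}).
\]
Each $Q_{XY|t}$ is a product distribution, so the last term is at least $I(X;Y|\Pi)$. Hence
\begin{equation}\label{eq:ext-int}
\IC^\ext_\mu(\pi)-\IC_\mu(\pi)=I(X;Y)-I(X;Y|\Pi)\ge D(P_\Pi\|Q_\Pi).
\end{equation}
Suppose that $\Ex_{\mu_1\times\mu_2}g\le\epsilon$. The output is then $1$ with probability at least $1-\epsilon$ under $P$, and at most $2\epsilon$ under $Q$. So
\[
D(P_\Pi\|Q_\Pi)\ge(1-\epsilon)(\lambda-1)-1\ge\lambda-2-\epsilon\lambda.
\]
Since $\epsilon\lambda<1$, taking the infimum over $\pi$ gives $\IC_\mu(g,\epsilon)<J-\lambda+3$.

Let $\mathcal B$ be the set of distributions $\mu$ on $g^{-1}(1)$ with $\IC_\mu(g,\epsilon)\ge J-\lambda+3$. It is convex, by concavity of $\IC_\mu(g,\epsilon)$. We have just shown that for each $\mu\in\mathcal B$, the vector $(\Ex_{x\sim\mu_1}g(x,y))_{y\in\cY}$ has a coordinate larger than $\epsilon$. Apply Lemma \ref{lem:sep} to the negatives of these vectors. We get one distribution $\nu$ on $\cY$ with
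\[
\Ex_{\mu_1\times\nu}g\ge\epsilon\qquad\text{for all }\mu\in\mathcal B.
\]
Take $S$ from Lemma \ref{lem:net} with $\tau=\epsilon$. Every $x\in\cX'$ has $\Ex_{y\sim\nu}g(x,y)<\epsilon$. So no member of $\mathcal B$ is supported on $\cX'\times\cY$.
\end{proof}

\begin{theorem}\label{thm:ext}
Let $f\colon\cX\times\cY\to\{0,1\}$.
\begin{itemize}
\item[(1)] If $\IC^\ext(f,\epsilon)\le2\lambda-\log\lambda-17$, then $\DEQ(f)\le\epsilon^{-C}$.
\item[(2)] If $\IC^\ext(f,\epsilon)\le\lambda-6$, then $D(f)\le\epsilon^{-C}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J$ be the assumed bound, and let $I=J-\lambda+3$. In both cases $\lambda\ge6$ and $\IC(f,\epsilon)\le2\lambda$. By Lemma \ref{lem:rep}, $f$ has a $(\sqrt8/\epsilon,1/2)$-representation. So Lemma \ref{lem:learn} applies with $d\le512/\epsilon^2$, and it remains to give a search protocol for each part $g$ of $f$.

Take $S$ and $\cX'$ from Lemma \ref{lem:dominate}. Alice uses $O(\lambda)$ bits either to name a column $y'\in S$ with $g(x,y')=1$, which ends the search, or to say that $x\in\cX'$. If $I\le0$, then Lemma \ref{lem:dominate} shows that $g$ vanishes on the rows in $\cX'$, and the players declare $g(x,y)=0$.

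This covers (2). In that case only ordinary bits are sent and all the columns found are public, so Lemma \ref{lem:learn} produces an ordinary deterministic protocol.

In case (1) we have $I=\lambda-\log\lambda-14$. If $I>0$, apply Lemma \ref{lem:rep} to the restriction of $g$ to the rows in $\cX'$. By \eqref{eq:gamma} and Theorem \ref{thm:search}, this restriction has a search protocol of depth $\epsilon^{-O(1)}$.
\end{proof}

\subsection{Families of functions}

\begin{corollary}\label{cor:family}
Let $\cF$ be a family of total Boolean-valued functions. Exactly one of the following holds, with the stated bounds valid for all $0<\epsilon\le1/2$.
\begin{itemize}
\item[(1)] $D(\cF)<\infty$. Then $\IC(\cF,\epsilon)\le\IC^\ext(\cF,\epsilon)\le R_\epsilon(\cF)\le D(\cF)$.
\item[(2)] $D(\cF)=\infty$ and $q=\DEQ(\cF)<\infty$. Then $\IC(\cF,\epsilon)\le6q$, and
\[
\lambda-6\le\IC^\ext(\cF,\epsilon)\le R_\epsilon(\cF)\le\lambda+O_q(\sqrt\lambda).
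\]
\item[(3)] $\DEQ(\cF)=\infty$. Then $\IC(\cF,\epsilon)\ge\lambda-\log\lambda-14$, and
\[
R_\epsilon(\cF)\ge\IC^\ext(\cF,\epsilon)\ge2\lambda-\log\lambda-17.
\]
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems \ref{thm:int} and \ref{thm:ext}. The upper bounds in (2) follow from Theorem \ref{thm:eq}.
\end{proof}

\section{Solving many instances}\label{sec:sum}

Theorem \ref{thm:int} and the direct sum theorem of \cite{She} already give a bound of order $k\log k$. To obtain the leading constant we return to Lemma \ref{lem:vectors}. We use the embedding of \cite{BJKS,BBCR} and condition on correct answers as in \cite{MWY}.

\begin{theorem}\label{thm:sum}
There is an absolute constant $C$ such that for every $f\colon\cX\times\cY\to\{0,1\}$ and $k\ge2$, if $R_{1/3}(f^k)\le k(\log k-3\log\log k-C)$, then $\DEQ(f)\le k^C$.
\end{theorem}

\begin{proof}
Put $\ell=\log k$, $n=\lceil k/\ell\rceil$ and $r=R_{1/3}(f^k)$. The hypothesis forces $\ell\ge C$, so $k$ is large and $k/(k-n)\le1+4/\ell$. Define
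\[
I=\frac r{k-n}\le\ell-3\log\ell-C+4,\qquad\gamma^2=e^62^I,\qquad\theta=\psi\Big(\frac1{3n}\Big).
\]
Then $\gamma^2=O(2^{-C}k/\ell^3)$, $\psi(1)=O(\ell)$ and $\theta=O(\ell^2/k)$. For large $C$ we therefore have $\theta\le1$ and
\begin{equation}\label{eq:sum-small}
\theta\,\psi(1)\le2^{-9}\gamma^{-2}.
\end{equation}

Fix a distribution $\mu$ on $\cX\times\cY$. Take a deterministic protocol $\sigma$ of length at most $r$ that solves $f^k$ with probability at least $2/3$ on $(\bX,\bY)\sim\mu^k$. Define a protocol $\pi$ for one instance as follows.
\begin{itemize}
\item[(1)] Publicly choose a uniform ordering of $[k]$ and a uniform $j\in\{0,\dots,n-1\}$. Let $S$ be the first $j$ coordinates in this ordering, and $i$ the next one. Place the input in coordinate $i$.
\item[(2)] Publicly sample $(X_a,Y_a)$ for $a\in S$. For $a\notin S$, publicly sample $X_a$ if $a<i$, and $Y_a$ if $a>i$, where $<$ is the usual order of $[k]$. Each missing value is sampled privately by its owner from the conditional distribution under $\mu$.
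\item[(3)] Run $\sigma$. Let $W$ be the event that its answers in $S$ are all correct. This event is determined by the transcript. Output the $i$th answer if $W$ holds, and $\bot$ otherwise.
\end{itemize}
Draw the input from $\mu$. Then $(\bX,\bY)\sim\mu^k$ is independent of the choices in (1), and $\Pr[W]\ge2/3$. The output is the wrong bit only if $i$ is the first wrongly answered coordinate in the ordering. This has probability at most $1/(3n)$. Let $\iota$ and $Z$ be as in \eqref{eq:iota}. By Lemma \ref{lem:vectors} and the concavity of $\psi$,
\begin{equation}\label{eq:wrong}
\Ex\big[Z\,\one[\text{the output is the wrong bit}]\big]\le\theta.
\end{equation}

We next bound $\iota$. For a leaf $t$ of $\sigma$, with rectangle $\mathcal A_t\times\mathcal B_t$, put
\[
P_i(t)=\Pr[\bX\in\mathcal A_t\mid S,X_S,X_{\le i},\bY],\qquad
Q_i(t)=\Pr[\bY\in\mathcal B_t\mid S,Y_S,Y_{\ge i},\bX].
\]
Evaluate these at the leaf that is reached. By independence of the coordinates, the ratios in \eqref{eq:iota} are $\alpha_x/\bar\alpha_y=P_i/P_{i-1}$ and $\beta_y/\bar\beta_x=Q_i/Q_{i+1}$. Also $P_a=P_{a-1}$ and $Q_a=Q_{a+1}$ for $a\in S$, and $P_k=Q_1=1$. Averaging over $i\notin S$, the logarithms telescope:
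\[
\Ex[\iota\mid S,\bX,\bY]=\frac1{k-|S|}\ln\frac1{P_0Q_{k+1}}.
\]
Let $r_A(t)$ and $r_B(t)$ count the bits sent by Alice and Bob on the way to $t$. At the leaf that is reached, put $U=2^{-r_A}/P_0$ and $V=2^{-r_B}/Q_{k+1}$. Given $(S,X_S,\bY)$, a leaf $t$ with $\bY\in\mathcal B_t$ is reached with probability $P_0(t)$. The sum of $2^{-r_A(t)}$ over these leaves is at most $1$, as one sees by letting Alice send uniform bits. So $\Ex U\le1$, and likewise $\Ex V\le1$. Since $\ln(1/(P_0Q_{k+1}))\le r\ln2+U+V$, we obtain
\[
\Ex[\iota\mid S,\bX,\bY]\le I\ln2+\frac{U+V}{k-n}.
\]
The event $W$ is determined by $(S,\bX,\bY)$, and $2\ln\gamma=6+I\ln2$. Hence
\begin{equation}\label{eq:right}
\Ex[Z\one_W]\ge\Ex[(2\ln\gamma-\iota)\one_W]\ge6\cdot\frac23-\frac2{k-n}>3.
\end{equation}

For $z\in\{0,1\}$, let $M_z$ be the matrix of Lemma \ref{lem:vectors} for the transcripts with output $z$. Put
\[
\Phi(x,y)=M_{f(x,y)}(x,y)-\theta^{-1}M_{1-f(x,y)}(x,y).
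\]
By \eqref{eq:wrong} and \eqref{eq:right}, $\Ex_\mu\Phi>3-\theta-1\ge1$. The pairs $(M_0,M_1)\in\cM(\gamma)^2$ with all entries at most $\psi(1)$ form a convex set, and $\Phi$ is linear in the pair. Since $\mu$ was arbitrary, Lemma \ref{lem:sep} gives one such pair with $\Phi\ge1$ everywhere.

For this pair, $M_z\ge1$ on $f^{-1}(z)$ and $M_z\le\theta\psi(1)$ elsewhere. By \eqref{eq:sum-small}, every part of $f$ has a $(\gamma,2^{-9}\gamma^{-2})$-representation. Theorem \ref{thm:search} and Lemma \ref{lem:learn} finish the proof.
\end{proof}

\begin{remark}
Let $f^{\oplus k}$ be the XOR of $k$ instances. By \cite[Theorem 1.3]{She}, $R_{1/3}(f^{\oplus k})=\Omega(k\IC(f,1/(3k)))$ for every total $f$ that is not of the form $a(x)\oplus b(y)$. So by Theorem \ref{thm:int}, if $\DEQ(\cF)=\infty$, then even the XOR of $k$ instances needs $\Omega(k\log k)$ bits for some $f\in\cF$.
\end{remark}

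\section{Tight examples}\label{sec:eg}

The protocols in this section do not depend on the prior. By the chain rule, the internal information cost of a protocol is at most the sum of the largest possible costs of its phases. We use the theorem of \cite{FKNN} that $k$ instances of Equality can all be solved, with public coins and any fixed positive error, using $O(k)$ bits.

\subsection{The Equality example}

\begin{theorem}\label{thm:eq}
If $\DEQ(f)\le q$, then $\IC(f,0)\le6q$, $R_{1/3}(f^k)=O_q(k)$, and $R_\epsilon(f)\le\lambda+O_q(\sqrt\lambda)$ for $0<\epsilon\le1/2$.
\end{theorem}

\begin{proof}
The first bound uses the idea of Braverman's protocol \cite{Bra}. To compare two strings in $\{0,1\}^n$, the players apply a public random permutation of $\{0,1\}^n$ to them. They exchange the bits of the images, one position at a time, until they see a difference. Let $J$ be that position, with $J=0$ if there is none. Then $\Pr[J>j]\le2^{-j}$, so $\Ex J\le2$. A nonnegative integer variable with mean at most $2$ has entropy less than $3$. Given the permutation and either input, $J$ determines the transcript. So each query costs at most $6$ bits of internal information.

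The tree for $f$ has $Q<2^q$ queries $a_j(x)=b_j(y)$. Applying \cite{FKNN} to all $Qk$ queries gives the second bound.

For the third, let $n=\lceil\sqrt{\lambda+Q}\rceil$. The players keep a set $T$, initially $[Q]$. In each round they publicly choose fresh random functions $g_j$ with values in $\mathbb F_2^{n+1}$. Alice sends $\sum_{j\in T}g_j(a_j(x))$, and Bob says whether it matches his own sum. If it does not, Alice sends all her summands, and Bob names one that differs from his. Its index is removed from $T$. After $n$ matches in total, they answer ``equal'' exactly for the queries in $T$.

There are at most $Q$ mismatches, so the length is $n^2+O_q(n)$. An error requires $T$ to contain an unequal pair throughout. While it does, each round matches with conditional probability $2^{-n-1}$. There are at most $2^{n+Q}$ patterns of matches and mismatches. So the error is at most $2^{n+Q-n(n+1)}\le\epsilon$.
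\end{proof}

\subsection{The Hamming distance example}

Let $\HD$ be the family, over all $n$, of the functions that decide whether two $n$-bit strings differ in at most one position. It is known that $\DEQ(\HD)=\infty$ \cite{HHH,HWZ}. The next theorem therefore shows that the leading constants in \eqref{eq:intro-int}, \eqref{eq:intro-ext} and \eqref{eq:intro-sum} cannot be increased. Together with the lower bounds, it determines these three costs of $\HD$ up to a factor $1+o(1)$.

\begin{theorem}\label{thm:hd}
For every $f\in\HD$ and $0<\epsilon\le1/2$,
\[
\IC(f,\epsilon)\le\lambda+8,\qquad R_\epsilon(f)\le2\lambda+6,\qquad R_{1/3}(f^k)\le k\log k+O(k).
\]
\end{theorem}

\begin{proof}
Alice appends a bit to make her weight even, and Bob appends a bit to make his weight odd. The distance is now $1$ on the ones of $f$, and at least $3$ on the zeros. Publicly assign to each coordinate $i$ an independent uniform $g(i)\in\mathbb F_2^r$. The players exchange $\sum_ix_ig(i)$ and $\sum_iy_ig(i)$. Let $z$ be the sum of these two messages. They accept if their strings are equal outside $g^{-1}(z)$.

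At distance $1$ they always accept. At distance at least $3$ they accept only if $g$ is constant on the differing coordinates, which has probability at most $2^{-2r}$.

For the first bound, take $r=\lceil\lambda/2\rceil$ and use the zero-error Equality test of Theorem \ref{thm:eq}. For the second, take $r=\lceil(\lambda+1)/2\rceil$, and test equality by a hash of $\lceil\lambda+1\rceil$ bits and a one-bit reply. For the third, take $r=\lceil\frac12\log(6k)\rceil$ in each instance, and perform the $k$ Equality tests together with error $1/6$.
\end{proof}

\subsection{The membership example}

\begin{theorem}\label{thm:mem}
For every $m\ge2$ there is a total function $f$ with $\DEQ(f)\ge m$, $\IC(f,0)\le2\log m+10$, and $R_\epsilon(f)\le\log m+\lambda+2$ for all $0<\epsilon\le1/2$.
\end{theorem}

Taking $m=\lceil\epsilon^{-1/3}\rceil$ for small $\epsilon$ shows that a power of $1/\epsilon$ is needed in \eqref{eq:intro-int} and \eqref{eq:intro-ext}. The theorem also shows that the exponential in \eqref{eq:intro-zero} is needed.

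\begin{proof}
Alice has an $m$-element set $x\subseteq[n]$, Bob has $y\in[n]$, and $f(x,y)=\one[y\in x]$. Here $n$ is large in terms of $m$. For the bound on $R_\epsilon$, Bob sends a hash of $\lceil\log m+\lambda\rceil$ bits, and Alice says whether it matches an element of $x$.

For the zero-error bound, publicly order all functions $[n]\to[m^2]$ at random. Alice sends the position of the first one that is injective on $x$. This position has mean at most $2$, and so it costs at most $3$ bits of information. Bob sends the hash of $y$. At most one element of $x$ has this hash, and they compare it with $y$ at a cost of at most $6$.

Finally, suppose that an Equality protocol of depth less than $m$ computes $f$. It has fewer than $2^m$ queries $a_j(x)=b_j(y)$. By repeated use of the pigeonhole principle, there is $U\subseteq[n]$ with $|U|>m+2^m$ on which each $b_j$ is constant or injective. Fix an $m$-element set $x\subseteq U$. Choose $y_0\in U\setminus x$ with $b_j(y_0)\ne a_j(x)$ for every $b_j$ that is injective on $U$. Each query on the path of $(x,y_0)$ has a different answer on $(x,y)$ for at most one $y\in x$. So some $(x,y)$ with $y\in x$ reaches the same leaf as $(x,y_0)$, a contradiction.
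\end{proof}

\section{Discussion and open problems}\label{sec:prob}

For a family of total functions, no limit point of $\IC(\cF,\epsilon)/\lambda$ as $\epsilon\to0$ lies in $(0,1)$. No limit point of $\IC^\ext(\cF,\epsilon)/\lambda$ or of $R_\epsilon(\cF)/\lambda$ lies in $(0,1)$ or $(1,2)$. The proof uses totality in Definition \ref{def:system}, which starts from a gap on every pair of inputs. We make no claim about partial functions.

\medskip
\noindent\textbf{Problem 1}: Which limits do occur? In particular, is there a family of total functions for which $\IC(\cF,\epsilon)/\lambda$ converges to a number strictly between $1$ and $2$?

\smallskip
\noindent\textbf{Problem 2}: Can the term $\log\lambda$ be removed from Theorems \ref{thm:int} and \ref{thm:ext}? By Theorem \ref{thm:hd}, this would locate both thresholds up to an additive constant.

\smallskip
\noindent\textbf{Problem 3}: Corollary \ref{cor:zero} gives $\IC(f,0)\le2^{O(I+1)}$. The exponential is necessary for $\DEQ(f)$, but we do not know whether it is necessary for $\IC(f,0)$. Is $\IC(f,0)$ polynomial in $I$ under the same hypothesis?

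\smallskip
\noindent\textbf{Problem 4}: Is there a similar gap for quantum protocols? Lemmas \ref{lem:sparse} and \ref{lem:induction} rely on the vectors being nonnegative, so a different argument would be needed.

\end{document}
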